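# Speed Limits for Resilient Information Spreading in Aggregate Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerating the recovery of a spreading block from underestimates conflicts with its resilience to perturbed edge lengths. This paper quantifies the conflict for distance estimation by synchronous, deterministic, anonymous blocks. The blocks may have arbitrary memory, but see each neighbor only through the sum of its estimate and the measured edge length. Suppose such a block is exact without perturbations and has ultimate bound $\Gamma(d+o(d))$ at depth $d$ under perturbations of size $\epsilon$, where $\Gamma$ is convex and superlinear. We prove that it needs $(1-o(1))\Gamma^{-1}(X)$ rounds to converge on an unperturbed four-node network with distances $X$ and shortest edge below $2\epsilon$. A block with five registers, designed from a bound on $\epsilon$, attains this order for every fixed network size and shortest edge. It attains the leading constant when $\Gamma$ is doubling, for example a power. We also prove that, under arbitrarily small asymmetric perturbations, no raising function of the least such sum escapes the rising value problem on networks larger than its own settling time by two or more nodes.

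## I. Introduction

Open networks of devices must keep coordinating while their links change and are mismeasured. Aggregate computing [2], [3] assembles such systems from a few self-stabilizing blocks, one of which, the $G$-block, spreads information outward from a set of sources. Its prototype is the Adaptive Bellman-Ford (ABF) algorithm for distance estimation [4]. Under edge perturbations of size $\epsilon$, ABF has ultimate error at most $d\epsilon$, where $d$ is the depth of the network. However, it suffers from the *rising value problem*: underestimates may climb by only one short edge per round.

Mo, Dasgupta and Beal [1] study the acceleration of this climb by a *raising function*. They recover the ultimate bound $d\epsilon$ by adding a sufficiently wide dead zone, and observe that the dead zone slows convergence again. Their time bound remains linear in the ratio of the largest distance to the shortest edge. This leaves two questions. Does the conflict belong to their raising function or to the architecture? And how much speed does a given loss of resilience buy?

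We answer both for synchronous, deterministic, anonymous blocks that are exact without perturbations and see only the sums "neighbor's estimate plus measured edge length". Their memory is unrestricted.

1. *The rise in time is bounded by the error in depth.* If the ultimate bound at depth $d$ is $B(d)$, then on an unperturbed four-node network with edges shorter than $2\epsilon$ between the non-sources, the estimates can stay below $B(t)+(t+1)\epsilon$ at time $t$ (Theorem 1).
2. *This limit is attained.* For each convex superlinear profile $\Gamma$ with $\Gamma(1)\ge\epsilon$, we construct a block with ultimate bound $\Gamma(d+o(d))$. For fixed network size and shortest edge, it converges over distances $X$ in $O(\Gamma^{-1}(X))$ rounds, and in $(1+o(1))\Gamma^{-1}(X)$ rounds if $\Gamma$ is doubling (Theorems 4 and 5). It does not know the size or depth of the network.
3. *Some dependence on the shortest edge must remain.* Take any raising function of the least sum that settles on a constant input within $K$ rounds. On $K+2$ nodes with small asymmetric perturbations, it can be forced to rise at exactly the rate of ABF (Theorem 3). Our block matches this threshold up to two nodes.

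For example, accepting an error of about $\epsilon d^2$ reduces the optimal convergence time from order $X/\epsilon$ to $(1+o(1))\sqrt{X/\epsilon}$.

The closest earlier work is [1]. The CRF and BIS gradients [5], [6] force a rise at a prescribed speed, and [6] studies optimality in terms of information speed. Later work gives convergence and robustness bounds for asynchronous ABF [7] and prescribed-time convergence in continuous time [8]. We know of no earlier lower bound tying the speed of these algorithms to their ultimate bound. Loop-free routing protocols such as [9] exchange more than a distance and lie outside our class.

Our first lower bound combines the covering argument of Angluin [10] with pigeonhole gluing, as used for locally checkable proofs [11]. Its conclusion resembles string instability in vehicle chains [12], [13], and its aim resembles the lower bound for nonlinear averaging rules in [14]. Tracking a recent minimum in buckets, as our block does, is a standard device [15].

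Section II defines the algorithms. Sections III and IV prove the lower bounds. Sections V and VI establish convergence and robustness of the new block. Section VII derives the optimal trade-off, and Section VIII concludes.

## II. Algorithms

### A. The spreading block of [1]

A *network* is a connected undirected graph $\mathcal G$ on $N$ nodes, with edge lengths $e_{ik}=e_{ki}\ge e_{\min}>0$ and a nonempty proper subset of sources. Node $i$ is at distance $x_i$ from the sources, and $x_{\max}=\max_i x_i$. Sources always hold the estimate $0$. Every other node holds an estimate $\hat x_i(t)\ge0$.

In round $t$, node $i$ receives from each neighbor $k$ the *offer* $\hat x_k(t)+e_{ik}(t)$. As in [1], a perturbation is *admissible* if
$$|e_{ik}(t)-e_{ik}|\le\epsilon<e_{\min},$$
and $e_{ik}(t)$ may differ from $e_{ki}(t)$. Write $\ell_i(t)$ for the least offer. ABF sets $\hat x_i(t+1)=\ell_i(t)$. The block of [1], specialized to distances, sets
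$$
\hat x_i(t+1)=\begin{cases}\ell_i(t)&\text{if }\hat x_i(t)\ge M\text{ or }|\ell_i(t)-\hat x_i(t)|\le D,\\ g(\hat x_i(t))&\text{otherwise,}\end{cases}\tag{1}
$$
where $g(x)\ge x+\delta$ and $\delta>0$.

The *shrunken graph* $\mathcal G^-$ has lengths $e_{ik}-\epsilon$, distances $x_i^-$, and shortest edge $\sigma=e_{\min}-\epsilon$. The *depth* $d$ is the largest number of edges on a shortest path to the source set in $\mathcal G$ or $\mathcal G^-$. It is one less than the larger of the two effective diameters in [1]. Applying the definition to a shortest path of $\mathcal G^-$ gives
$$x_i-d\epsilon\le x_i^-\le x_i.\tag{2}$$

### B. A more general class of blocks

**Definition 1.** A *block* consists of an arbitrary set of states, each carrying a nonnegative estimate, and a map from a state and a multiset of offers to the next state. All non-sources apply this map in every round. A *least-offer block* uses only $\ell_i(t)$. It is *$\delta$-raising* if always
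$$\hat x_i(t+1)\ge\min\{\ell_i(t),\hat x_i(t)+\delta\}.$$

No continuity, monotonicity or finiteness is assumed. Both ABF and (1) are $\delta$-raising.

**Definition 2.** A block is *exact* if, on every unperturbed network and from every initial state, all estimates equal the distances after finitely many rounds.

It has *ultimate bound $B$ at level $\epsilon$* if the following holds. For every network with $e_{\min}>\epsilon$ and every initial state, there is a $t^*$ such that
$$|\hat x_i(t)-x_i|\le B(d)$$
for all $i$, all $t\ge t^*$ and all admissible perturbations. We allow $B(d)=\infty$.

### C. An accelerated block

A *profile* is a convex, strictly increasing function $\Gamma:[0,\infty)\to[0,\infty)$ with $\Gamma(0)=0$. It is *superlinear* if $\Gamma(y)/y\to\infty$, and *doubling* if $\Gamma(2y)/\Gamma(y)$ is bounded for $y\ge1$. Define
$$\varphi(0)=0,\qquad \varphi(u)=\Gamma\big(\Gamma^{-1}(u)+1\big)-u\quad(u>0).$$
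By convexity, $\varphi$ is nondecreasing and $\varphi(u)\ge\Gamma(1)$ for $u>0$.

Choose a nondecreasing unbounded function $K:(0,\infty)\to\{1,2,\dots\}$ with $K(x)=o(\Gamma^{-1}(x))$, for instance $K(x)=\lceil\sqrt{\Gamma^{-1}(x)}\,\rceil$. Put
$$W(x)=\begin{cases}K(x)+\lceil2\Gamma^{-1}(x)\rceil&\text{if $\Gamma$ is doubling},\\ K(x)\lceil\Gamma^{-1}(x)\rceil&\text{otherwise.}\end{cases}$$

Besides its estimate, a node stores its previous least offer, two reals $\alpha,\beta\ge0$, and two integers $n,r\ge0$. All are initialized arbitrarily. On receiving the least offer $\ell$, it does the following.

1. If $\ell$ equals the previous least offer, increment $r$; otherwise set $r=1$. Store $\ell$, increment $n$, and replace $\alpha$ by $\min\{\alpha,\ell\}$.
2. Output $\ell+b$, where the *bias* is
$$b=\begin{cases}\varphi\big(\ell-\min\{\alpha,\beta\}\big)&\text{if }r<K(\ell),\\0&\text{otherwise.}\end{cases}\tag{3}$$
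3. If $n\ge W(\ell)$, *roll over*: replace $(\alpha,\beta,n)$ by $(\ell,\alpha,0)$.

We call this *block (3)*. A node whose input has recently risen by $\Gamma(j)$ announces a rise of $\Gamma(j+1)$. It drops the bias once its input has been constant for $K(\ell)$ rounds. The block is $\delta$-raising for every $\delta$.

## III. The Speed Limit Imposed by Resilience

The lower bound unrolls a cycle into a path. Whatever a block does in $t$ rounds on the cycle, perturbations can make it do at depth $t$ on the path. The difficulty is that nodes on a path rest at different distances, which a block may treat in unrelated ways. We overcome this by choosing among many distances.

Fix $\epsilon>0$, $0<e<2\epsilon$ and $N\ge4$, and set
$$\eta=\min\{e/2,\;2\epsilon-e\}<\epsilon.$$
The *wheel* $\mathcal W(X)$ is an unperturbed cycle of $N-1$ nodes with edges of length $e$, each node being joined to a single source by an edge of length $X$. Every non-source is at distance $X$.

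**Lemma 1.** For an exact block and $0<z<X$, there is a state $q_z$ with estimate $z$ that keeps this estimate forever under the constant offers $\{z,z+e,X\}$.

*Proof.* Join a node to one source at distance $z$, to another at distance $X$, and to a leaf at distance $e/2$. After convergence it receives exactly these offers. Take its state at that time. ∎

Fix $t_0\ge0$. Start every cycle node of $\mathcal W(X)$ in the state reached from $q_z$ after $t_0$ rounds of these offers. By symmetry, the cycle nodes share a state at every time $\tau$. Call it the *wheel state of level $z$*, and call its estimate $y_z(\tau)$. Then $y_z(0)=z$, and the offers in round $\tau$ are
$$\{y_z(\tau)+e,\;y_z(\tau)+e,\;X\}.\tag{4}$$

**Lemma 2.** Let $0<z_1<\dots<z_m<\eta$ and $X\ge(m+1)\epsilon$. There are a network of depth $m$ with $e_{\min}>\epsilon$, an initial state, and a node at distance $z_m+m\epsilon$, none depending on $t_0$, with the following property. If
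$$|y_{z_j}(\tau)-y_{z_k}(\tau)|\le\eta\quad\text{for all }j,k\text{ and }0\le\tau<m,\tag{5}$$
then some admissible perturbation gives that node the estimate $y_{z_m}(m)$ at time $t_0+m$.

*Proof.* Put $z_0=0$ and $g_j=z_j-z_{j-1}\in(0,\eta)$. From a source $0$, run two copies of a path $0,1,\dots,m$, in which edge $(j-1,j)$ has length $g_j+\epsilon$. Join the two copies of node $m$ by an edge of length $e+\epsilon$. Join every non-source to a second source by an edge of length $X$.

Since $X>z_m+m\epsilon$, the unique shortest paths in both $\mathcal G$ and $\mathcal G^-$ follow the two copies. Thus the depth is $m$ and $x_j=z_j+j\epsilon$.

Start node $j$ in $q_{z_j}$, and perturb both copies identically. The edges of length $X$ are never perturbed, and the edge joining the copies is always measured as $e$. Edge $(j-1,j)$ may be measured as any value in $[g_j,g_j+2\epsilon]$, and this interval contains $[e-\eta,e+\eta]$.

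Before time $t_0$, let node $j$ measure its edge to $j-1$ as $g_j$ and, if $j<m$, its edge to $j+1$ as $e-g_{j+1}$. It then receives $\{z_j,z_j+e,X\}$ in every round. So at time $t_0$ it is in the wheel state of level $z_j$ at time $0$.

In round $t_0+\tau$ with $0\le\tau<j$, let node $j$ measure its edge to each neighbor $k\in\{j-1,j+1\}$ on its own path as
$$e+y_{z_j}(\tau)-y_{z_k}(\tau).$$
Here $y_{z_0}(0)=0$, and $k=0$ occurs only for $\tau=0$. These values are admissible by (5) and $z_1<\eta$. All unspecified measurements are nominal.

We claim that for $\tau\le j$, node $j$ at time $t_0+\tau$ is in the wheel state of level $z_j$ at time $\tau$. Suppose this holds at $\tau$, and let $j>\tau$. The claim then covers every non-source neighbor of $j$, so $j$ receives exactly the offers (4) with $z=z_j$. This proves the claim at $\tau+1$. Taking $j=\tau=m$ finishes the proof. ∎

**Theorem 1.** Suppose an exact block has ultimate bound $B$ at level $\epsilon$, with $B(1),\dots,B(T)$ finite. Let $N\ge4$, $0<e<2\epsilon$ and $X\ge(T+1)\epsilon$. Then there is an initial state of $\mathcal W(X)$ from which
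$$\hat x_i(t)<B(t)+(t+1)\epsilon\qquad\text{for all $i$ and }1\le t\le T.$$
In particular, if $B(T)+(T+1)\epsilon\le X$, the block has not converged at time $T$.

*Proof.* Let $C=(T+1)\epsilon+\max_{t\le T}B(t)$, and divide $[0,C]$ into $Q$ intervals of length at most $\eta$. Fix $T^2Q^T$ distinct levels in $(0,\eta)$.

Each nonempty set of at most $T$ of these levels determines a network and an initial state by Lemma 2. There are finitely many such sets. Choose $t_0$ larger than all the corresponding times $t^*$ of Definition 2.

Suppose the theorem fails. Since $z<\epsilon$, each level $z$ then has a first time $m(z)\in\{1,\dots,T\}$ at which
$$y_z(m)>z+m\epsilon+B(m).\tag{6}$$
Its earlier values lie in $[0,C]$. Classify the levels by $m(z)$ and by the intervals containing $y_z(1),\dots,y_z(m(z)-1)$. There are at most $TQ^T$ classes, so some class contains at least $T$ levels.

Let $m$ be the common value of $m(z)$ in this class, and pick $m$ of its levels. They satisfy (5). By Lemma 2 and (6), a node in a network of depth $m$ has error greater than $B(m)$ at time $t_0+m>t^*$. This is a contradiction. ∎

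The networks in Lemma 2 have edges only slightly longer than $\epsilon$. For least-offer blocks, the same limit follows from resilience on networks whose edges are arbitrarily long compared with $\epsilon$. The proof is in the appendix.

**Theorem 2.** Let $\Lambda>\epsilon$. Suppose an exact least-offer block has a finite ultimate bound $B$ at level $\epsilon$ on all paths with a source at one end and $e_{\min}\ge\Lambda$. Let $N\ge4$, $0<e<2\epsilon$, and $X\ge B(t)+(t+2)\epsilon$ for $1\le t\le T$. Then for some $z>0$, there is an initial state of $\mathcal W(z+X)$ with all non-source estimates equal to $z$, from which
$$\hat x_i(t)\le z+t\epsilon+B(t)\qquad(1\le t\le T).$$

## IV. Persistence of the Rising Value Problem

The second obstruction does not assume any ultimate bound. It uses only the fact that a node must eventually accept a constant input.

**Definition 3.** A least-offer block *settles in $K$ rounds on $(0,X]$* if, from every state and for every $x\in(0,X]$, its estimate is $x$ after $K$ consecutive rounds with least offer $x$.

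This is the worst-case convergence time on a single edge. Block (1) settles in $\lceil M/\delta\rceil+1$ rounds for every $X$, and block (3) settles in $K(X)$ rounds.

**Theorem 3.** Suppose a $\delta$-raising block settles in $K\ge1$ rounds on $(0,X]$. Let $N\ge K+2$, let $0<\sigma<X$ with $\sigma\le\delta/(N-1)$, and put $\epsilon=(N-1)\sigma/2$.

There is an $N$-node network of depth one with $e_{\min}-\epsilon=\sigma$ and $x_i^-=X$ at every non-source, together with an initial state and a time-invariant admissible perturbation, such that the smallest non-source estimate is exactly $(t+1)\sigma$ whenever $(t+1)\sigma\le X$.

*Proof.* Index the non-sources by $\mathbb Z_m$, where $m=N-1$. Let $\|j\|\in\{0,\dots,m-1\}$ be the residue of $j$. Join all pairs of non-sources by edges of length $\sigma+\epsilon$, and join each to the source by an edge of length $X+\epsilon$.

Let node $i$ measure its edge to the source as $X$ and its edge to $k$ as $\|i-k\|\sigma$. These values are admissible. We use only the following three properties.

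- (P1) $\|\cdot\|$ is nonnegative and subadditive, and $\|j\|=j$ for $0\le j<K$.
- (P2) Node $i$ measures any edge to a non-source $k$ as at least $(1+\|i-k-1\|)\sigma$. For $1\le j\le K$, it has an edge to $i-j$, which it measures as $j\sigma$.
- (P3) $\delta\ge(1+\|-1\|)\sigma$.

Initialize node $i$ in a state reached by $K$ rounds of the least offer $\min\{X,(1+\|i\|)\sigma\}$. We first show that
$$\hat x_i(t)\ge\min\{X,\;(t+1+\|i-t\|)\sigma\}.\tag{7}$$
This holds at $t=0$. If it holds at $t$, then (P1) and (P2) give
$$\ell_i(t)\ge\min\{X,\;(t+2+\|i-t-1\|)\sigma\}.\tag{8}$$
By (P1) and (P3), $\hat x_i(t)+\delta$ obeys the same bound. The raising property now gives (7) at $t+1$.

Next we show by induction on $q$ that node $q\bmod m$ has estimate $(q+1)\sigma$ at time $q$, provided $(q+1)\sigma\le X$. This holds for $q=0$.

Consider a round $t$ with $\max\{0,q-K\}\le t<q$. Node $t\bmod m$ offers node $q\bmod m$ the value
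$$(t+1)\sigma+(q-t)\sigma=(q+1)\sigma.$$
By (8) and (P1), no offer is smaller. So node $q\bmod m$ has least offer $(q+1)\sigma$ in the $K$ rounds before time $q$; if $q<K$, the initialization supplies the missing rounds. By Definition 3 it accepts this value. Together with (7), this proves the theorem. ∎

The perturbation above tends to zero with $\sigma$. It can also be made an arbitrarily small fraction of $e_{\min}$, at the cost of more nodes.

To see this, fix $0<\rho\le1$, $m\ge K(1+1/\rho)+1$ and $\sigma\le\delta/2$, and put $\epsilon=\rho\sigma$. Keep the source edges of length $X+\epsilon$, measured as $X$. Join nodes at cyclic distance $j\le K$ by an edge of length $(j+\rho)\sigma$. Node $i$ measures it as $j\sigma$ toward $i-j$, and as $(j+2\rho)\sigma$ toward $i+j$. Redefine
$$\|j\|=\min_{a\equiv j\ (\mathrm{mod}\ m)}\max\{a,-\rho a\}.$$
Properties (P1) and (P3) hold, and (P2) follows from $j+2\rho\ge1+\rho(j+1)$. The same conclusion therefore holds with $\epsilon<\rho\,e_{\min}$.

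## V. Global Uniform Convergence

We now analyze block (3). Throughout this section $0\le\epsilon\le\Gamma(1)$, the perturbation is admissible, and the initial state is arbitrary. The argument has three steps.

- (a) Every underestimate is inherited along a walk whose values strictly increase.
- (b) When the walk returns to a node soon enough, that node has seen its input rise and adds a bias.
- (c) Once the accumulated bias exceeds a threshold, every node on the walk has seen all of it except that threshold. The walk then climbs along $\Gamma$, however often it changes direction.

### A. Key lemmas underlying (a, b)

Define
$$\mu(t)=\min\{\ell_i(t):\ i\text{ is not a source and }\ell_i(t)<x_i^-\},$$
with $\mu(t)=\infty$ if the set is empty.

**Lemma 3.** If $\mu(t)<\infty$, there is a walk of non-sources $i_0,\dots,i_t$ whose values $\lambda_\tau=\ell_{i_\tau}(\tau)$ satisfy $\lambda_\tau<x^-_{i_\tau}$, $\lambda_t=\mu(t)$, and
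$$\lambda_{\tau+1}=\lambda_\tau+b_\tau+e_{i_{\tau+1}i_\tau}(\tau+1).\tag{9}$$
Here $b_\tau\ge0$ is the bias of $i_\tau$ in round $\tau$. Moreover, $\mu(0)\ge\sigma$ and $\mu(t+1)\ge\mu(t)+\sigma$ for all $t$.

*Proof.* Suppose $\ell_i(\tau+1)<x_i^-$, and let $k$ make the least offer. Since $x_i^-\le x_k^-+e_{ik}(\tau+1)$, we have $\hat x_k(\tau+1)<x_k^-$. So $k$ is not a source, and $\ell_k(\tau)\le\hat x_k(\tau+1)<x_k^-$. Iterate backward. The last assertion holds because every measured length is at least $\sigma$. ∎

Fix $t_1\ge0$ and $h\ge1$, and suppose that
$$\mu(t_1+h)<\infty,\qquad W(\mu(\tau))>\tau-t_1\quad(t_1\le\tau<t_1+h).\tag{10}$$
Take the walk of Lemma 3 ending at time $t_1+h$. Call the times $t_1\le\tau<t_1+h$ its *steps*, and count visits to a node only from $t_1$ onward.

A step $\tau$ is *active* if $i_\tau$ was visited earlier and uses the first case of (3) in round $\tau$. Put
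$$\kappa=K(\mu(t_1)),\qquad u_\tau=\lambda_\tau-\min_{t_1\le s\le\tau}\ell_{i_\tau}(s).$$

**Lemma 4.** Under (10):

1. At every active step, $b_\tau\ge\varphi(u_\tau)$.
2. A visit fewer than $\kappa$ rounds after the previous visit to the same node is active.

*Proof.* Let $j=i_\tau$. For $t_1\le s\le\tau$, either $\ell_j(s)\ge\mu(s)$ by definition, or
$$\ell_j(s)\ge x_j^->\lambda_\tau\ge\mu(\tau)\ge\mu(s).$$
Two consecutive rollovers of $j$ at times $t_1\le s'<s<\tau$ would therefore give
$$s-s'\ge W(\ell_j(s))\ge W(\mu(s))>s-t_1,$$
which is impossible. So $j$ has rolled over at most once since $t_1$. Hence $\min\{\alpha,\beta\}$ in round $\tau$ is at most every $\ell_j(s)$ with $t_1\le s\le\tau$. This proves the first claim.

If $j$ was visited at $s<\tau$, then $\ell_j(s)<\ell_j(\tau)$ by (9). Its counter in round $\tau$ thus obeys $r\le\tau-s$. If $\tau-s<\kappa\le K(\lambda_\tau)$, the first case of (3) applies. ∎

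### B. Disappearance of underestimates

**Lemma 5.** Under (10), with $L=\mu(t_1+h)$,
$$\Big(1-\frac N\kappa\Big)h\le\Gamma^{-1}(L)+3N^2\,\Gamma^{-1}(\varphi(L))+2N.\tag{11}$$

*Proof.* Let $S_\tau$ be the sum of the biases, and $E_\tau$ the sum of the measured lengths, along the walk from time $t_1$ to time $\tau$. By (9),
$$\lambda_\tau=\lambda_{t_1}+S_\tau+E_\tau\le L.$$
Put $H=3N\varphi(L)$.

*Each node sees all but $H$ of the accumulated bias.* For a visited node $j$, let $f_j$ be its first visit, and let
$$A_j=\min_{t_1\le s\le f_j}\ell_j(s)\le L.$$
Suppose $f_j>t_1$, and let $k=i_{f_j-1}$. Node $k$ has least offer $A_k$ in some round $s$ with $t_1\le s\le f_k<f_j$. Its bias in that round is at most $\varphi(A_k)\le\varphi(L)$. Its next offer to $j$ gives
$$A_j\le A_k+\varphi(L)+e_{jk}(f_j)+2\epsilon\le A_k+(E_{f_j}-E_{f_k})+3\varphi(L),$$
where we used $\epsilon\le\Gamma(1)\le\varphi(L)$.

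Iterating reaches $i_{t_1}$ in fewer than $N$ stages. Thus $A_j\le\lambda_{t_1}+E_{f_j}+H$, and at every step
$$u_\tau\ge S_\tau-H.\tag{12}$$

*Observed rises compound.* Suppose active steps $\tau_1<\tau_2<\cdots$, none earlier than $\tau_0$, all satisfy $u_{\tau_j}>S_{\tau_j}-S_{\tau_0}$. Then
$$S_{\tau_j+1}-S_{\tau_0}\ge\Gamma(j).\tag{13}$$
Indeed, by induction $u_{\tau_j}>\Gamma(j-1)$. Lemma 4 and convexity then give $b_{\tau_j}\ge\Gamma(j)-\Gamma(j-1)$.

*The threshold is reached.* First visits divide the steps into at most $N$ runs, each starting with a first visit. In a run starting at $\tau_0$, an active step $\tau$ is at a node first visited no later than $\tau_0$. So
$$u_\tau\ge\lambda_\tau-\lambda_{\tau_0}>S_\tau-S_{\tau_0},$$
and (13) applies within the run.

Let $k=\lfloor\Gamma^{-1}(H)\rfloor+1$. If there are at least $Nk$ active steps, then $k$ of the first $Nk$ lie in one run. At the time $\tau_0$ just after the $Nk$-th active step, we therefore have $S_{\tau_0}\ge\Gamma(k)>H$.

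*Counting the steps.* By (12), all later active steps satisfy the hypothesis of (13) with this $\tau_0$. Since $S_\tau\le L$, there are at most $\Gamma^{-1}(L)$ of them. So in every case there are at most $Nk+\Gamma^{-1}(L)$ active steps.

By Lemma 4, inactive steps at any one node are at least $\kappa$ rounds apart. There are thus at most $N(1+h/\kappa)$ inactive steps. Add the two counts, and use concavity of $\Gamma^{-1}$ to get $\Gamma^{-1}(H)\le3N\Gamma^{-1}(\varphi(L))$. This yields (11). ∎

### C. Proof of convergence

**Theorem 4.** Consider block (3), and let $L_N$ satisfy $K(L_N)\ge N$. There is a function $\theta_N$, depending only on $N$, $\Gamma$ and $K$, such that as $X\to\infty$,
$$\theta_N(X)\le\begin{cases}(1+o(1))\,\Gamma^{-1}(X)&\text{if $\Gamma$ is doubling},\\(4N^2+o(1))\,\Gamma^{-1}(X)&\text{otherwise,}\end{cases}$$
and the following holds.

Take any $N$-node network with $x_{\max}\le X$, any initial state, and any admissible perturbation with $\epsilon\le\Gamma(1)$. For all
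$$t\ge L_N/\sigma+\theta_N(X),$$
every non-source has $\ell_i(t)\ge x_i^-$ and $\hat x_i(t)\ge x_i^-$. If $\epsilon=0$, then $\hat x_i(t)=x_i$ at these times.

*Proof.* Write $y=\Gamma^{-1}(L)$. For every profile, $\Gamma^{-1}(\varphi(L))\le y+1$.

If $\Gamma$ is doubling, convexity gives $\varphi(L)\le\Gamma(2y)/y$ for $y\ge1$. For each fixed $\rho>0$, the doubling property makes this at most $\Gamma(\rho y)$ for large $y$. Hence $\Gamma^{-1}(\varphi(L))=o(y)$.

Take any $c\in(1,2)$ in the doubling case, and $c=4N^2$ otherwise. Since $K$ is unbounded, there is an $L^*$ such that for all $L\ge L^*$,
$$y+3N^2\Gamma^{-1}(\varphi(L))+2N\le\Big(1-\frac N{K(L^*)}\Big)cy,\qquad cy<W(L).\tag{14}$$

*First phase.* By Lemma 3, $\mu\ge L_N$ from time $\lceil L_N/\sigma\rceil$ onward.

*Second phase.* Suppose $\mu(t_1)\ge L_N$ and $\mu(t_1+N)<\infty$. Then (10) holds with $h=N$, since $W\ge K$. There are at most $N-1$ non-sources, so the $N$ steps include a revisit after fewer than $N\le\kappa$ rounds.

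By Lemma 4 this step is active. It has $u_\tau>0$, so its bias is at least $\Gamma(1)$. Hence $\mu(t_1+N)\ge\mu(t_1)+\Gamma(1)$. It follows that $\mu\ge L^*$ after at most $N\lceil L^*/\Gamma(1)\rceil$ further rounds.

*Third phase.* Now let $\mu(t_1)\ge L^*$. We claim that whenever $\mu(t_1+h)$ is finite,
$$h\le c\,\Gamma^{-1}(\mu(t_1+h))<W(\mu(t_1+h)).$$
This holds for $h=0$ by (14). If it holds for all values below $h$, then (10) holds, and (11) with (14) proves it for $h$.

A finite value of $\mu$ is less than $X$. Thus $\mu(t)=\infty$ for all $t>t_1+c\,\Gamma^{-1}(X)$. From then on $\hat x_i(t+1)\ge\ell_i(t)\ge x_i^-$.

*Exact convergence.* Let $\epsilon=0$, and suppose underestimates have disappeared. Once the next node on a shortest path from $i$ is permanently exact, $\ell_i$ is constantly $x_i$. After at most $K(X)$ more rounds, $i$ is permanently exact. So $NK(X)=o(\Gamma^{-1}(X))$ additional rounds suffice.

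The constant $L^*$ depends only on $N$, $\Gamma$, $K$ and $c$. Since $c$ can be taken arbitrarily close to $1$ in the doubling case, the stated bounds on $\theta_N$ follow. ∎

## VI. Robustness Under Perturbations

The bias that accelerates a walk also amplifies errors along a shortest path. It does so by one unit of the argument of $\Gamma$ per edge, which is what Theorem 1 requires. The proof is in the appendix.

**Theorem 5.** Under the conditions of Theorem 4, let $T=\lceil L_N/\sigma+\theta_N(X)\rceil$. For all $i$ and all
$$t\ge T+2d+2W\big(\Gamma(\Gamma^{-1}(X)+2d)\big),$$
block (3) satisfies
$$-d\epsilon\le\hat x_i(t)-x_i\le\Gamma\big(d+\Gamma^{-1}(2d\epsilon)\big).\tag{15}$$

The right side of (15) is at most $\Gamma(3d)$. It equals $\Gamma(d+o(d))$ when $\Gamma$ is superlinear. For doubling $\Gamma$ and fixed $N$, the wait after $T$ is at most $(4+o(1))\Gamma^{-1}(X)$ rounds.

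## VII. Design Choices and Discussion

For a given block, let $T_N(X,\sigma)$ be its worst-case time to exact convergence. The worst case is over all initial states and all unperturbed $N$-node networks with $x_{\max}\le X$ and $e_{\min}\ge\sigma$.

**Corollary 1.** Fix a superlinear profile $\Gamma$, a level $0<\epsilon\le\Gamma(1)$, $N\ge4$, and $0<\sigma<2\epsilon$. Consider the exact blocks with an ultimate bound $B(d)=\Gamma(d+o(d))$ at level $\epsilon$. As $X\to\infty$, every such block satisfies
$$T_N(X,\sigma)\ge(1-o(1))\,\Gamma^{-1}(X).$$
Block (3) belongs to this class and has $T_N(X,\sigma)=O(\Gamma^{-1}(X))$. If $\Gamma$ is doubling, it has
$$T_N(X,\sigma)=(1+o(1))\,\Gamma^{-1}(X).$$

*Proof.* Superlinearity gives $(T+1)\epsilon=\Gamma(o(T))$. Profiles are superadditive, so
$$B(T)+(T+1)\epsilon\le\Gamma(T+o(T)).$$
We may take $B$ finite at every depth, since an ultimate bound at a large depth also holds at smaller ones: attach a path of that depth to a source, which affects no other node. For fixed $\rho\in(0,1)$ and large $X$, apply Theorem 1 with $e=\sigma$ and $T=\lfloor(1-\rho)\Gamma^{-1}(X)\rfloor$. This gives the lower bound. The remaining claims are Theorems 4 and 5. ∎

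The profile thus sets the exchange rate between speed and resilience. With $N$ and $\sigma$ fixed as in the corollary:

| Ultimate bound at depth $d$ | Optimal convergence time |
|---|---|
| $(1+o(1))\,\epsilon d^p$, $p>1$ | $(1+o(1))(X/\epsilon)^{1/p}$ |
| $\epsilon\,2^{d+o(d)}$ | $\Theta(\log(X/\epsilon))$ |

At the resilient end, suppose an exact block keeps the bound $d\epsilon$ of [1] at every depth. By Theorem 1, it has not converged on the wheel after $\lfloor(X-\epsilon)/(2\epsilon)\rfloor$ rounds. ABF needs at most $\lceil X/e\rceil$ rounds there. As $e\uparrow2\epsilon$, no amount of memory improves on the leading constant of ABF.

The function $K$ governs a separate trade-off. In Theorem 4, the coefficient of $1/\sigma$ is any level at which $K\ge N$, and it does not grow with $X$. By Theorem 3, under perturbations no $\delta$-raising block with settling time $K(\cdot)$ can have a coefficient below a level at which $K\le N-2$. A block that accepts constant inputs quickly must therefore pay on large networks with short edges.

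These results have limits. The upper bounds concern additive path lengths, and their lower-order terms depend on $N$. For profiles that are not doubling, we determine only the order of the convergence time. Like the dead zone in [1], block (3) needs a bound on $\epsilon$. Unlike the bound in [1], (15) does not shrink in proportion to the actual perturbation, although the error vanishes when the perturbation does. Finally, the lower bounds do not cover blocks that transmit additional fields, or that use estimates and edge lengths separately.

## VIII. Conclusion

For the spreading blocks considered here, the conflict between speed and resilience observed in [1] is a property of the architecture. The ultimate bound as a function of depth limits the rise of underestimates as a function of time. Five registers attain this limit in order for every superlinear profile, and asymptotically for doubling profiles. It remains open whether the same trade-off can be attained without any knowledge of the perturbation level, and whether Theorem 3 holds without perturbations.

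## Appendix

**Proof of Theorem 2.** By exactness on a single edge, each $z>0$ has a state $q_z$ that keeps the estimate $z$ under the constant least offer $z$. Start the cycle nodes of $\mathcal W(z+X)$ in the state reached from $q_z$ after $t_0$ such rounds. Write their common estimate at time $\tau$ as $z+w_z(\tau)$.

Let $C=T\epsilon+\max_{t\le T}B(t)$, and divide $[-C,C]$ into $Q$ intervals of length at most $\eta$. Use the levels $\Lambda,2\Lambda,\dots,T^2Q^T\Lambda$.

For each set $z_1<\dots<z_m$ of at most $T$ levels, form a path $0,1,\dots,m$ with source $0$. Give edge $(j-1,j)$ the length $g_j+\epsilon$, where $g_j=z_j-z_{j-1}\ge\Lambda$ and $z_0=0$. Start node $j$ in $q_{z_j}$. Choose $t_0$ beyond the times $t^*$ of these finitely many paths.

If the theorem fails, each level has a first time $m(z)\in\{1,\dots,T\}$ with $|w_z(m)-m\epsilon|>B(m)$. For $\tau<m(z)$ we have $|w_z(\tau)|\le C$ and $w_z(\tau)+e\le X$. The least offer on the wheel in round $\tau$ is therefore $z+w_z(\tau)+e$.

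As in Theorem 1, there are $m$ levels with the same value $m(z)=m$ whose values $w_z(\tau)$ differ by at most $\eta$ for each $\tau<m$. On their path, let node $j$ measure its edge to $j-1$ as $g_j$ before time $t_0$. In round $t_0+\tau$ with $0\le\tau<j$, let it measure that edge as
$$g_j+e+w_{z_j}(\tau)-w_{z_{j-1}}(\tau),\qquad w_{z_0}(0)=0.$$
These values are admissible. Leave all other measurements nominal.

Before $t_0$, node $j$ has least offer $z_j$. We again claim that it follows the wheel state of level $z_j$ through time $t_0+j$. If the claim holds at $t_0+\tau$ and $\tau<j$, then node $j-1$ offers $z_j+w_{z_j}(\tau)+e$. Node $j+1$, if present, offers at least
$$z_j+w_{z_j}(\tau)-\eta+2\Lambda+\epsilon,$$
which is larger. This proves the claim by induction.

Node $m$ is at distance $z_m+m\epsilon$, so its error at time $t_0+m$ is $|w_{z_m}(m)-m\epsilon|>B(m)$. This is a contradiction. ∎

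**Proof of Theorem 5.** The lower bound follows from Theorem 4 and (2).

For the upper bound, put $\Psi(u)=u+\varphi(u)$. This function is nondecreasing, and its iterates satisfy, for $u,w\ge0$,
$$\Psi^j(u)+w\le\Psi^j(u+w),\qquad\Psi^j(u)\le\Gamma(\Gamma^{-1}(u)+j).\tag{16}$$
Fix a shortest-path forest of $\mathcal G$ rooted at the sources. Each node lies $j\le d$ edges from its root.

*The inputs are bounded.* Since $\alpha,\beta\ge0$, we have $\hat x_i(t+1)\le\Psi(\ell_i(t))$. Induction along the forest, using (16), shows that a node $j\ge1$ edges from its root obeys
$$\ell_i(t)\le\Psi^{j-1}(x_i+j\epsilon)\qquad(t\ge j-1).$$
As $d\epsilon\le\Gamma(d)$ and $\Gamma^{-1}$ is subadditive, all least offers from time $d$ onward are at most
$$L'=\Gamma(\Gamma^{-1}(X)+2d).$$

*Old minima are forgotten.* From time $T+d$ onward, each node rolls over at least once in every $W(L')$ rounds, and its least offers are at least $x_i^-$. After two rollovers, both $\alpha$ and $\beta$ are at least $x_i^-$. By (2), from time $t_2=T+d+2W(L')$ onward,
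$$\min\{\alpha,\beta\}\ge x_i-d\epsilon.$$

*Errors propagate along the forest.* Put $v_i(t)=\hat x_i(t)-x_i+d\epsilon$, so that $v_i=d\epsilon$ at sources. Let $k$ be the parent of $i$, let $t\ge t_2$, and put $w=\ell_i(t)-x_i+d\epsilon$. Then $0\le w\le v_k(t)+\epsilon$, and the bias of $i$ is at most $\varphi(w)$. Hence
$$v_i(t+1)\le\Psi(v_k(t)+\epsilon).$$
By induction and (16), a node $j$ edges from its root has $v_i(t)\le\Psi^j((d+j)\epsilon)$ for $t\ge t_2+j$. Therefore, for all $t\ge t_2+d$,
$$\hat x_i(t)-x_i\le\Psi^d(2d\epsilon)\le\Gamma\big(d+\Gamma^{-1}(2d\epsilon)\big).\qquad∎$$
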